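# How Long Must Each Subject Be Monitored? Minimax Distribution Regression with Hidden Markov Repeated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear scalar-on-distribution regression, an outcome depends on a subject's long-run distribution, but the data often contain only a short stretch of a time series. We determine how the length of that stretch limits estimation. Each of $n$ subjects follows its own unknown stationary hidden Markov model, with relaxation time at most one, and is read at $m$ equally spaced times in a window of length $T$. The errors are Gaussian, the regression function is $\beta$-Hölder on $[0,1]^d$, and the covariate distributions are strongly separating, with mean density bounded above and below.

For general dynamics, the minimax squared $L_2$ risk has order $n^{-2\beta/(2\beta+d)}+e^{-2T}$ for every $m\ge2$. For reversible dynamics, with $m/\log n\to\infty$ and $T$ bounded away from zero, we find the exact leading term of the logarithm of the risk. It is governed by the semicircle distribution. In particular, a fixed window of any length permits consistent estimation, with risk $\exp\{-(4+o(1))\sqrt{T\log n/\pi}\}$. Reversibility also shortens the window needed for the classical nonparametric rate by the asymptotic factor $2/\pi$. A conjugate Gaussian quasi-posterior attains these bounds. We also give matching bounds for few readings, and for prediction from short windows without separability.

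## 1 Introduction

Scalar-on-distribution regression relates an outcome $y_i$ to a subject-specific distribution $Z_i$, such as a person's distribution of activity or pollution exposure. The linear model is $\mathbb E(y_i\mid Z_i)=\int f_0\,dZ_i$. The distribution is seen only through repeated measures $x_{i1},\dots,x_{im}$.

Tang, Pramanik, Zhao, Caffo and Datta [1] placed a Gaussian process prior on $f_0$ and replaced $Z_i$ by its empirical version. Under a condition they call strong separability, they obtained the posterior risk $n^{-2\beta/(2\beta+d)}$ when $m$ has order $n^{2+d/\beta+4\beta/(2\beta+d)}$. They also extended this result to mixing sequences of measures, since sensor readings are serially correlated.

Serial correlation raises a question that is absent for independent measures. A subject who is active throughout a short recording may be habitually active, or may be passing through an active spell. Only the habit enters the outcome. How long must the recording be for a large study to separate the two? A natural guess is that it must outlast the spells.

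We show that this guess is right for general Markov dynamics and wrong for reversible dynamics. Measure time in units of a known upper bound on the relaxation time, let $T$ be the length of the recording, and put

$$L_n^*=\frac{\beta}{2\beta+d}\log n .$$

Under the assumptions of Section 3.1, the minimax squared $L_2$ risk behaves as follows.

| | General dynamics, any $m\ge2$ | Reversible dynamics, $m/\log n\to\infty$ |
|---|---|---|
| Risk for fixed $T$, as $n\to\infty$ | of order $e^{-2T}$ | $\exp\{-(4+o(1))\sqrt{T\log n/\pi}\}$ |
| Threshold in $T$ for risk $O(n^{-2\beta/(2\beta+d)})$ | $L_n^*+O(1)$ | $(2/\pi+o(1))L_n^*$ |

Theorem 2 gives the whole curve connecting the two reversible entries. Thus $f_0$ can be learned from recordings much shorter than the relaxation time, although they do not determine the individual $Z_i$.

The upper bounds use a linear filter that removes transient covariance and keeps persistent covariance. The lower bounds use the dual object, a transient covariance that looks constant throughout the window. They apply to all estimators, including those that exploit the full joint law of the readings or the known Gaussian error law.

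## 2 Method

### 2.1 Generative model

Write $Zf=\int f\,dZ$ and $t_j=(j-1)T/(m-1)$ for $j=1,\dots,m$. Subjects are independent and have i.i.d. unobserved *types*. A type specifies:

- a stationary Markov process $W(t)$, with invariant law $\varpi$ and a strongly continuous transition semigroup $P_t$ on $L_2(\varpi)$;
- an emission kernel $Q$ from its state space to $[0,1]^d$.

Given the type and the path, the readings are independent, and

$$x_{ij}\sim Q_i(W_i(t_j),\cdot),\qquad Z_i=\int Q_i(w,\cdot)\,\varpi_i(dw),\qquad y_i=Z_if_0+\varepsilon_i. \tag{2.1}$$

The errors $\varepsilon_i\sim N(0,\sigma^2)$ are independent of everything else. Directly observed Markov processes and independent readings are special cases. We denote the law of $Z_i$ by $\mathcal Z$ and its mean measure by $\mu$. We set $\langle g,f\rangle_{\mathcal Z}=\mathbb E(Zg\,Zf)$ and $\|g\|_\mu^2=\int g^2d\mu$.

### 2.2 Filtered analysis model

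Drop the subject index and let $c_j(g,f)=\mathbb E\,\mathrm{Cov}\{g(x_1),f(x_j)\mid\text{type}\}$. For bounded $g$ and $f$,

$$\mathbb E[y\,g(x_1)]=\langle g,f_0\rangle_{\mathcal Z},\qquad \mathbb E[g(x_1)f(x_j)]=\langle g,f\rangle_{\mathcal Z}+c_j(g,f). \tag{2.2}$$

**Definition 1.** A *filter* is a vector $q\in\mathbb R^m$ with $\sum_jq_j=1$. It has *leakage* at most $\ell$ if $|\sum_jq_jc_j(g,f)|\le\ell\|g\|_\mu\|f\|_\mu$ for all bounded $g,f$.

If the leakage is small, the residual $y-\sum_jq_jf_0(x_j)$ is nearly orthogonal to every function of $x_1$. The first reading can then serve as an instrument.

For a target accuracy $r\in(0,1]$, divide $[0,1]^d$ into $\lceil r^{-1/\beta}\rceil^d$ equal cubes. Let $e=(e_1,\dots,e_K)^\top$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\beta$. Put $N=n/\|q\|_1^2$ and

$$\hat b=\frac1n\sum_iy_ie(x_{i1}),\qquad \hat\Gamma=\frac1n\sum_ie(x_{i1})\sum_jq_je(x_{ij})^\top .$$

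We use the finite-rank Gaussian process prior $f=\theta^\top e$, $\theta\sim N(0,I)$, with the working likelihood $\hat b\sim N(\hat\Gamma\theta,I/N)$. The resulting quasi-posterior is

$$\theta\mid\text{data}\sim N(\hat\theta,V),\qquad V=(N\hat\Gamma^\top\hat\Gamma+I)^{-1},\qquad\hat\theta=NV\hat\Gamma^\top\hat b. \tag{2.3}$$

Let $\Pi_n$ be the law of $\theta^\top e$ under (2.3), with values clipped to $[-H,H]$, where $H$ bounds $|f_0|$.

### 2.3 Choice of filter

For general dynamics we use the last reading alone: $q=(0,\dots,0,1)$. For reversible dynamics, write $q(z)=\sum_jq_jz^{j-1}$ and $\rho=e^{-T/(m-1)}$. We use a minimizer in

$$\omega(v)=\min_{q(1)=1}\Big\{\max_{0\le z\le\rho}|q(z)|+v\|q\|_1\Big\} \tag{2.4}$$

at the noise level $v=v_n(r):=(r^{-d/\beta}/n)^{1/2}$.

## 3 Theory

### 3.1 Notations and Assumptions

Fix $\beta,H,\sigma>0$. The function $f_0$ lies in the ball $\mathcal F$ of radius $H$ in the Hölder space $C^\beta[0,1]^d$. We consider two classes of dynamics.

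**(M)** For every type, $\mathrm{Var}_\varpi(P_tg)\le e^{-2t}\mathrm{Var}_\varpi(g)$ for all $t\ge0$ and $g\in L_2(\varpi)$.

**(R)** Condition (M) holds, and every $P_t$ is self-adjoint in $L_2(\varpi)$.

Condition (M) bounds the relaxation time by one, and (R) adds reversibility. With $\|\cdot\|_2$ the Lebesgue norm, our design condition is:

**(Sep)** For all bounded measurable $g$, $\ \|g\|_2^2\le C_0\|g\|_{\mathcal Z}^2$ and $\|g\|_\mu^2\le C_0\|g\|_2^2$.

This is strong separability in the sense of [1], with a mean density bounded above and below. By Lemma 1 of [1], it holds for a Dirichlet process with such a base density. We take $C_0$ fixed and larger than an absolute constant.

Define the minimax risk

$$\mathcal R_M=\inf_{\hat f}\sup\mathbb E\|\hat f-f_0\|_2^2,$$

where the supremum is over $f_0\in\mathcal F$ and all laws of types satisfying (M) and (Sep). Define $\mathcal R_R$ in the same way under (R). Unless indicated, constants $c,C$ and those in $\asymp$ depend only on $\beta,d,H,\sigma,C_0$.

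Every upper bound in Theorems 1–3 is attained by the posterior risk $\mathbb E\int\|f-f_0\|_2^2\,d\Pi_n(f)$, for a deterministic choice of $r$ and $q$.

### 3.2 General dynamics

**Theorem 1.** For all $n\ge1$, $m\ge2$ and $T>0$,

$$\mathcal R_M\asymp n^{-2\beta/(2\beta+d)}+e^{-2T}.$$

The upper bound uses only the first and last readings. No number of intermediate readings improves the order of the risk.

### 3.3 Reversible dynamics

For $S,T>0$, define

$$\Psi(S,T)=\frac{4S}{\pi}\int_0^{\min\{1,\sqrt{\pi T/(2S)}\}}\sqrt{1-u^2}\,du. \tag{3.1}$$

This function is homogeneous of degree one and nondecreasing in each argument (see Section 4.3). It is at most $S$, with equality exactly when $T\ge2S/\pi$. For $n\ge2$, let $L_n\in(0,L_n^*]$ be the unique solution of

$$L_n=\Psi(S_n,T),\qquad S_n=\frac12\log n-\frac d{2\beta}L_n. \tag{3.2}$$

**Theorem 2.** Let $n\to\infty$ with $m/\log n\to\infty$ and $T=T_n\ge T_0$, for a fixed $T_0>0$.

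(a) We have $\mathcal R_R=\exp\{-(2+o(1))L_n\}$. The lower bound holds without any condition on $m$.

(b) If $T=o(\log n)$, then

$$\mathcal R_R=\exp\Big\{-(4+o(1))\sqrt{T\log n/\pi}\Big\}.$$

(c) Fix $\gamma\in(0,1)$. If $T\ge(1+\gamma)\frac2\pi L_n^*$, then $\mathcal R_R\asymp n^{-2\beta/(2\beta+d)}$ for large $n$. If $T\le(1-\gamma)\frac2\pi L_n^*$, then $\mathcal R_R\ge n^{-2\beta/(2\beta+d)+c_\gamma}$ for large $n$, where $c_\gamma>0$.

For a fixed window, the risk in (b) decays faster than every power of $\log n$. Its leading exponent involves neither the smoothness nor the dimension.

### 3.4 Few readings

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and put $\delta_{m,T}=1/\mathrm{Ch}_{m-1}(2/\rho-1)$.

**Theorem 3.** For all $n\ge1$, $m\ge2$ and $T>0$, we have $\mathcal R_R\ge c\,\delta_{m,T}^2$. If $T+2m\le L_n^*$, then $\mathcal R_R\asymp\delta_{m,T}^2$.

Let $\tau=(m-1)/T$ be the relaxation time counted in readings. Then $\delta_{m,T}=1/\cosh\{(m-1)a_\tau\}$, where $a_\tau=\operatorname{arccosh}(2e^{1/\tau}-1)\sim2/\sqrt\tau$ as $\tau\to\infty$. With enough subjects, a prescribed small error therefore needs on the order of $\sqrt\tau$ readings under (R), and on the order of $\tau$ under (M).

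### 3.5 Prediction without separability

As noted in [1], strong separability can fail when the $Z_i$ are continuous. Let $\mathcal P_M$ and $\mathcal P_R$ be the minimax risks for the loss $\|\hat f-f_0\|_{\mathcal Z}^2$, with (Sep) dropped entirely.

**Theorem 4.** For all $m\ge2$ and $0<T\le L_n^*$, we have $\mathcal P_M\asymp e^{-T}$. Under the conditions of Theorem 2(b),

$$\mathcal P_R=\exp\Big\{-(2+o(1))\sqrt{T\log n/\pi}\Big\}.$$

Both statements remain true if every $Z_i$ is required to have a density.

### 3.6 Related theoretical work

The closest result is Theorem 3 of [1], which gives a sufficient, super-quadratic number of mixing readings. Our posterior is a different one, so our bounds do not concern the number of readings that their posterior needs.

The analyses of Szabó et al. [2], Bachoc et al. [3] and Linero et al. [4] assume independent readings within a subject. Bibaut et al. [5] remove attenuation bias by splitting independent observations within groups. Yan and Yao [6] find minimax rates in $(n,m)$ for functional linear regression. There the outcome depends on the curve over the sampled domain, so no extrapolation in time arises. We know of no earlier minimax result for the duration of dependent recordings in distribution regression.

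Several ingredients are classical. Readings at other times are used as instruments by Griliches and Hausman [7], and Kato [8] studies quasi-posteriors for instrumental regression. The spectral representation of reversible autocovariances is exploited by Geyer [9]. The square-root gain in Theorem 3 has the same source as Chebyshev acceleration [10]. The duality between linear procedures and least favourable pairs follows Donoho [11].

The harmonic-measure exponent $(2/\pi)\arcsin(T/t)$ used below appears in Brown and Grabovsky [12], who extrapolate completely monotone functions to a fixed point $t$. Here we extrapolate to $t=\infty$ under a spectral gap, and we show that this extremal problem determines the statistical risk when whole trajectories are observed.

## 4 Proof outline

We state five lemmas and deduce the theorems. The lemmas are proved in the Supplementary Materials.

### 4.1 From filters to upper bounds

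**Lemma 1.** Under (M), the filter $(0,\dots,0,1)$ has leakage at most $e^{-T}$. Under (R), every filter has leakage at most $\max_{[0,\rho]}|q(z)|$.

**Lemma 2.** Let $r\in(0,1]$. Suppose $q$ has leakage at most $\ell$, where $\ell+v_n(r)\|q\|_1\le2r$.

(a) Under (Sep), the posterior risk of $\Pi_n$ is at most $Cr^2$.

(b) Without (Sep), there is an estimator with $\mathbb E\|\hat f-f_0\|_{\mathcal Z}^2\le Cr$.

By Jensen's inequality, (a) also bounds the risk of the posterior mean.

### 4.2 From nearly constant covariances to lower bounds

The *elementary covariances* for (R) are $e^{-\lambda t}$ with $1\le\lambda\le\infty$, where $\lambda=\infty$ means $1\{t=0\}$. For (M) we also allow $e^{-t}\cos(\lambda t)$ with $\lambda\ge0$.

**Definition 2.** Let $\delta>0$. A $(\delta,v)$-*mimic* is a signed mixture $k$ of elementary covariances, of total variation at most one, such that

$$k(t_j)=\delta+\Delta(t_j),\qquad j=1,\dots,m.$$

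Here $\Delta\in C^2[-T,T]$ must be even and satisfy $\Delta(0)=0$ and $(1+T)\max_{l\le2}\|\Delta^{(l)}\|_\infty\le v$.

**Lemma 3.** Suppose a class of dynamics has a $(\delta,v)$-mimic.

(a) If $v\le v_n(\delta)$, its minimax risk $\mathcal R$ is at least $c\delta^2$.

(b) If $v\le n^{-1/2}$, its minimax risk $\mathcal P$ is at least $c\delta$, even when all $Z_i$ have densities.

We also always have

$$\mathcal R_M\ge\mathcal R_R\ge c\,e^{-2L_n^*}. \tag{4.1}$$

Indeed, if each $Z_i$ is a point mass at a uniform location, (2.1) is ordinary nonparametric regression. Its minimax risk over $\mathcal F$ has order $n^{-2\beta/(2\beta+d)}$ [13].

### 4.3 The extremal problem

For $t>0$, put

$$\Phi_{S,T}(t)=\sqrt{(t^2-T^2)_+}+\frac{2S}\pi\arcsin\{\min(1,T/t)\}.$$

This equals $S$ on $(0,T]$. For $t>T$,

$$\Phi_{S,T}'(t)=\frac{t^2-t_*^2}{t\sqrt{t^2-T^2}},\qquad t_*^2=\frac{2ST}\pi. \tag{4.2}$$

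Evaluating at $\max(t_*,T)$ gives

$$\Psi(S,T)=\min_{t>0}\Phi_{S,T}(t)=\inf_{w>0}\Big\{w+\frac{2S}\pi\arctan\frac Tw\Big\}.$$

The last expression shows that $\Psi$ is monotone.

**Lemma 4.** Let $S\to\infty$ and $m/S\to\infty$, with $T\ge T_0$. Then

$$\omega(e^{-S})\le\exp\{-(1-o(1))\Psi(S,T)\}.$$

If also $T\ge(1+\gamma)2S/\pi$ for a fixed $\gamma>0$, then eventually $\omega(e^{-S})\le2e^{-S}$.

**Lemma 5.** Fix $\eta\in(0,1/4)$. Suppose $S\ge S_0(\eta,T_0)$ and $T_0\le T\le(1-\eta)2S/\pi$. For every $m$, class (R) has a $(\delta,e^{-S})$-mimic with $\delta=\exp\{-(1+3\eta)\Psi(S,T)\}$.

### 4.4 Proofs of the theorems

*Proof of Theorem 1.* Since $v_n(e^{-L_n^*})=e^{-L_n^*}$, Lemmas 1 and 2 apply with $r=\max(e^{-L_n^*},e^{-T})$. This gives the upper bound.

On $[-T,T]$ we have $e^{-|s|}=\sum_{l\ge0}a_l\cos(\pi ls/T)$. Each $a_l$ is a positive multiple of $\{1-(-1)^le^{-T}\}/\{1+(\pi l/T)^2\}$, and $\sum_la_l=1$. Substituting $s=t-T$ gives

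$$\sum_{l\ge0}(-1)^la_l\,e^{-t}\cos(\pi lt/T)=e^{-T},\qquad0\le t\le T. \tag{4.3}$$

This is an $(e^{-T},0)$-mimic for (M). Apply Lemma 3(a) and (4.1). ∎

*Proof of Theorem 2.* Note that $L_n^*\le S_n\le\frac12\log n$ and $v_n(e^{-L_n})=e^{-S_n}$. Also $L_n\ge\Psi(L_n^*,T_0)\to\infty$. Fix $\eta\in(0,1/4)$.

For $r=e^{-(1-\eta)L_n}$, Lemma 4 gives $\omega(v_n(r))\le\omega(e^{-S_n})\le r$ for large $n$. Lemmas 1 and 2 then bound the risk by $Cr^2$.

If $T\le(1-\eta)2S_n/\pi$, Lemma 5 supplies a mimic with $\delta=e^{-(1+3\eta)L_n}$ and $v=e^{-S_n}\le v_n(\delta)$. Hence $\mathcal R_R\ge c\delta^2$. Otherwise $L_n\ge(1-\eta)S_n\ge(1-\eta)L_n^*$, and (4.1) gives $\mathcal R_R\ge ce^{-2L_n/(1-\eta)}$. Letting $\eta\downarrow0$ proves (a).

By (3.1), $\Psi(S,T)\sim\sqrt{8ST/\pi}$ as $T/S\to0$. In case (b) this gives $L_n=o(\log n)$, then $S_n\sim\frac12\log n$, and finally $L_n\sim2\sqrt{T\log n/\pi}$.

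For the first claim in (c), use the second part of Lemma 4 with $S=L_n^*$, Lemma 2 with $r=e^{-L_n^*}$, and (4.1). For the second claim, homogeneity shows that $L_n/L_n^*$ is a nondecreasing function of $T/L_n^*$ alone. It is less than one when $T/L_n^*<2/\pi$, so (a) applies. ∎

*Proof of Theorem 3.* Let $z_1,\dots,z_m\in[0,\rho]$ be the points where $\mathrm{Ch}_{m-1}(2z/\rho-1)=\pm1$, and let $p_l$ be their Lagrange polynomials. Then $\sum_lp_l(1)z_l^{j-1}=1$ for $j\le m$. The signs of $p_l(1)$ alternate with those of the Chebyshev polynomial, so $\sum_l|p_l(1)|=1/\delta_{m,T}$. Writing $z_l=e^{-\lambda_lt_2}$, the weights $\delta_{m,T}\,p_l(1)$ define a $(\delta_{m,T},0)$-mimic. Lemma 3 gives the lower bound.

The filter $q(z)=\delta_{m,T}\mathrm{Ch}_{m-1}(2z/\rho-1)$ has leakage at most $\delta_{m,T}$. Its roots are positive, so $\|q\|_1=|q(-1)|$. Both $\|q\|_1/\delta_{m,T}$ and $1/\delta_{m,T}$ are at most $(6/\rho)^{m-1}\le e^{T+2m}$. If $T+2m\le L_n^*$, it follows that $v_n(\delta_{m,T})\|q\|_1\le\delta_{m,T}$. Apply Lemma 2. ∎

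*Proof of Theorem 4.* For the upper bounds, use Lemma 2(b) with the filters and values of $r$ from Theorems 1 and 2(a). For the lower bounds, use Lemma 3(b), with (4.3) under (M) and with Lemma 5 at $S=\frac12\log n$ under (R). ∎

## 5 Implementation and extensions

### 5.1 Computation

Problem (2.4) is convex and does not involve the observed values. With a basis supported on single cubes, $\hat b$ and $\hat\Gamma$ need one pass through the readings. The posterior then costs $O(nm+K^3)$ operations.

### 5.2 Absolutely regular sequences

Suppose, as in [1], that the readings are absolutely regular within subjects, with coefficients at most $\mathfrak b(k)$, and assume (Sep). With the last-reading filter, $\Pi_n$ depends only on the triples $(y_i,x_{i1},x_{im})$. Their joint law is within total variation $n\mathfrak b(m-1)$ of the law under independent readings, which has zero leakage. Lemma 2 therefore bounds the posterior risk by

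$$Cn^{-2\beta/(2\beta+d)}+4H^2n\,\mathfrak b(m-1).$$

Under geometric mixing, $O(\log n)$ readings per subject suffice for the rate $n^{-2\beta/(2\beta+d)}$.

### 5.3 Analytic semigroups

Consistency from a fixed window does not need exact reversibility. Assume (M) and (Sep). Suppose also that every semigroup extends analytically to a common sector $|\arg z|<\vartheta$, with norm at most a common constant $A$. Then, for fixed $T$, the minimax risk tends to zero as $n,m\to\infty$.

To see this, let $\mathcal C$ consist of the functions $k$ that are analytic and bounded by $A$ in the sector, and real with $|k(t)|\le e^{-t}$ for $t>0$. This set contains the normalized within-subject covariances at positive lags. It is symmetric and convex, and it is compact by Montel's theorem.

The separation argument in Step 1 of Section S4 gives a filter with $q_1=0$ and $\ell+v\|q\|_1\le\delta$, where some $k\in\mathcal C$ is within $v$ of $\delta$ at all positive sampled lags. As $v\to0$ and $m\to\infty$, every limit of such functions is constant on $(0,T)$. It is then constant in the sector, and hence zero. So $\delta\to0$, and Lemma 2 eventually applies for each fixed $r$.

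## 6 Discussion

For serially dependent measures, duration and sampling frequency play different roles. Under general dynamics, only duration affects the minimax rate. Under reversible dynamics, frequent readings and additional subjects can substitute for duration, at the rate given by (3.2). The substitution is expensive: for a fixed window, the number of subjects needed is super-polynomial in the inverse accuracy.

Our procedures use known values of $\beta$ and $H$ and a known bound on the relaxation time. We have not proved coverage for credible sets from (2.3). We have also not determined the exact reversible exponent throughout the range $m\asymp\log n$, which lies between Theorems 2 and 3.

---

# Supplementary Materials

## S1 Leakage (Lemma 1)

Fix a type and put $\bar g=Qg-Zg$ and $\bar f=Qf-Zf$. For $j\ge2$, the conditional covariance of $g(x_1)$ and $f(x_j)$ is $\langle\bar g,P_{t_j}\bar f\rangle_\varpi$. Under (M), its absolute value at $j=m$ is at most $e^{-T}(Zg^2\,Zf^2)^{1/2}$.

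Under (R), the operator $P=P_{t_2}=P_{t_2/2}^2$ is self-adjoint, with spectrum in $[0,\rho]$ on centered functions. The filtered conditional covariance equals

$$\langle\bar g,q(P)\bar f\rangle_\varpi+q(0)\int\mathrm{Cov}_{Q(w,\cdot)}(g,f)\,\varpi(dw).$$

The spectral theorem, Cauchy–Schwarz and the law of total variance bound its absolute value by $\max_{[0,\rho]}|q|\,(Zg^2\,Zf^2)^{1/2}$. In both cases, average over types and apply Cauchy–Schwarz again. ∎

## S2 Upper bounds (Lemma 2)

**Part (a).** Because of clipping, we may assume that $r$ is below a small constant. The basis satisfies $K\asymp r^{-d/\beta}$ and $|e(x)|^2\le CK$. By Taylor's theorem, some $f_K=\theta_0^\top e$ has $\|f_K-f_0\|_\infty\le Cr$, and so $|\theta_0|\le C$. The hypothesis gives $\ell\le2r$ and $K/N\le Cr^2$.

Let $\Gamma=(\langle e_k,e_l\rangle_{\mathcal Z})_{k,l}$. By (Sep) and (2.2),

$$\Gamma\succeq I/C_0,\qquad\|\mathbb E\hat\Gamma-\Gamma\|\le C_0\ell\le1/(4C_0).$$

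We use the matrix Bernstein inequality [14, Theorem 1.6]. If $A_i$ are i.i.d. centered $K\times K$ matrices with $\|A_i\|\le a$ and $\|\mathbb EA_iA_i^\top\|,\|\mathbb EA_i^\top A_i\|\le w$, then

$$\mathbb P\Big(\Big\|\frac1n\sum_iA_i\Big\|\ge t\Big)\le2K\exp\Big\{-\frac{nt^2}{2w+2at/3}\Big\}.$$

For a unit vector $u$, Minkowski's inequality gives $\mathbb E\{\sum_jq_ju^\top e(x_j)\}^2\le C_0\|q\|_1^2$. For the centered summands of $\hat\Gamma$ we may thus take $a=CK\|q\|_1$ and $w=CK\|q\|_1^2$. Since $\|q\|_1\ge1$, the smallest singular value of $\hat\Gamma$ is at least $1/(2C_0)$, except with probability

$$2Ke^{-cN/K}\le Cr^{-d/\beta}e^{-c/r^2}\le Cr^2.$$

The exceptional event contributes at most $Cr^2$ to the risk. Off that event, $\|NV\hat\Gamma^\top\|\le2C_0$ and $\|V\|\le\min(1,C/N)$. The identity

$$\hat\theta-\theta_0=NV\hat\Gamma^\top(\hat b-\hat\Gamma\theta_0)-V\theta_0$$

then gives

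$$|\hat\theta-\theta_0|^2+\operatorname{tr}V\le C|\hat b-\hat\Gamma\theta_0|^2+CK/N.$$

For a unit vector $u$ and $g=u^\top e$, (2.2) shows that

$$u^\top\mathbb E(\hat b-\hat\Gamma\theta_0)=\langle g,f_0-f_K\rangle_{\mathcal Z}-\sum_jq_jc_j(g,f_K)\le Cr.$$

The total variance of $\hat b-\hat\Gamma\theta_0$ is at most $(CK/n)\,\mathbb E\{y-\sum_jq_jf_K(x_j)\}^2\le CK/N$. Clipping cannot increase the distance to $f_0$, so (a) follows.

**Part (b).** The Hölder ball has an $r$-net $\mathcal N\subset\mathcal F$ in the supremum norm with $\log(2|\mathcal N|)\le Cr^{-d/\beta}$. Let $\hat f$ minimize over $\mathcal N$ the criterion

$$\mathcal L(f)=\frac1n\sum_if(x_{i1})\Big\{\sum_jq_jf(x_{ij})-2y_i\Big\}.$$

By (2.2), $\mathbb E\mathcal L(f)$ is within $H^2\ell$ of $\|f-f_0\|_{\mathcal Z}^2-\|f_0\|_{\mathcal Z}^2$. The summands are sub-Gaussian with scale $C\|q\|_1$. Hence

$$\mathbb E\max_{\mathcal N}|\mathcal L-\mathbb E\mathcal L|\le C\|q\|_1v_n(r)\le Cr.$$

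Comparing $\hat f$ with the net point nearest to $f_0$ proves (b). ∎

## S3 Lower bounds (Lemma 3)

### S3.1 A Gaussian building block

The mean of an integrable random vector is a finite convex combination of points in its range. Apply this to the positive and negative parts of the mimic, evaluated at $t_1,\dots,t_m$. We may then write $k=k_+-k_-$, where $k_\pm$ are finite nonnegative combinations of elementary covariances and $k_+(0)+k_-(0)\le1$. In particular, $\delta=k(0)\le1$.

Let $A(t)=k_+(t)+k_-(t)+c_0e^{-t}$, with $c_0\ge1$ chosen so that $A(0)=2$. Take $\alpha\in[-1,1]^2$ such that $\gamma=\alpha_1\alpha_2$ lies in $[-\delta,\delta]$. Let $\xi$ be a centered stationary bivariate Gaussian process with covariance

$$A(t)I+\frac\gamma\delta k(t)J\quad\text{at lag }t\ge0,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This process exists and has the required dynamics. After rotation by $45^\circ$, its coordinates are independent, with covariances

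$$(1\pm\gamma/\delta)k_++(1\mp\gamma/\delta)k_-+c_0e^{-t}.$$

Each elementary term is realized as follows.

- The term $e^{-\lambda t}$ comes from a scalar Ornstein–Uhlenbeck process, which satisfies (R).
- The term $e^{-t}\cos\lambda t$ comes from one coordinate of a rotating planar Ornstein–Uhlenbeck process. Its semigroup is the standard one composed with a rotation, so it satisfies (M).
- The term $1\{t=0\}$ is independent noise, which we include in the emission.

Both (M) and (R) are preserved by independent products.

Draw $b\sim N(0,1)$ as part of the subject's type, and set

$$X_j=b\,(-\alpha_1,\alpha_2)^\top+\xi(t_j).$$

Let $\psi(x)=xe^{-|x|^2/2}$, so that $|\psi|\le1$. Given four distributions $U_1^\pm,U_2^\pm$ on $[0,1]^d$, a *moving subject* draws its $j$th reading from $U_l^\pm$ with probability $\{1\pm\psi_l(X_j)\}/4$.

**Long-run distribution.** For $X\sim N(a,\Sigma)$, completing the square gives

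$$\mathbb E\psi(X)=\det(I+\Sigma)^{-1/2}\,e^{-a^\top(I+\Sigma)^{-1}a/2}\,(I+\Sigma)^{-1}a.$$

Here $\Sigma=2I+\gamma J$, so

$$s:=\mathbb E\{\psi(X_j)\mid b\}=p(b)\,\big(-\alpha_1(3+\alpha_2^2),\ \alpha_2(3+\alpha_1^2)\big), \tag{S1}$$

where $p(b)=(9-\gamma^2)^{-3/2}\,b\,e^{-c_\alpha b^2/2}$ and $0\le c_\alpha\le1$. Thus $\mathbb Ep(b)=0$, and $\mathbb Ep(b)^2$ exceeds a positive absolute constant.

Write $\chi_l(f)=(U_l^+f-U_l^-f)/2$, and let $\bar\chi(f)$ be the average of the four integrals $U_l^\pm f$. A moving subject has

$$Zf=\bar\chi(f)+\tfrac12\{s_1\chi_1(f)+s_2\chi_2(f)\}. \tag{S2}$$

**Information.** After integrating out $b$, the vector $(X_1,\dots,X_m)$ is centered Gaussian, with

$$\mathrm{Cov}(X_j,X_l)=\operatorname{diag}(\alpha_1^2,\alpha_2^2)+A(|t_j-t_l|)I+\frac\gamma\delta\Delta(t_j-t_l)J.$$

Changing the sign of $\alpha_1$ changes only the sign of the last term. Call the two covariance matrices $\Sigma_\pm$. Both dominate $R\otimes I$, where $R=(e^{-|t_j-t_l|})_{j,l}$. With $D=(\Delta(t_j-t_l))_{j,l}$, the sum of the two Kullback–Leibler divergences is

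$$\tfrac12\operatorname{tr}\{\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\}\le4\operatorname{tr}(R^{-1}DR^{-1}D).$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|t-t'|}$ on $[0,T]$. Its squared norm is $g(0)^2+\frac12\int_0^T(g'+g)^2$. The last trace is the smallest squared $\mathcal H\otimes\mathcal H$ norm of a function interpolating $D$ on the grid.

One such function is $\Delta(t-t')$, and $(1+\partial_t)(1+\partial_{t'})\Delta(t-t')=(\Delta-\Delta'')(t-t')$. Its squared norm is therefore at most $(1+4T+T^2)\max_{l\le2}\|\Delta^{(l)}\|_\infty^2\le2v^2$. By data processing,

$$\text{changing the sign of }\alpha_1\text{ changes the law of the readings by }\mathrm{KL}\le8v^2. \tag{S3}$$

### S3.2 Proof of part (a)

**Regression functions.** Let $E=[0,\frac14]\times[0,1]^{d-1}$, and for $u\in E$ put $u'=u+(\frac14,0,\dots,0)$. Let $E_R$ be the right half of the cube. Fix a smooth $f_*$ that vanishes on the left half and equals $\pm1$ on two separated slabs in $E_R$. Let $U_1^\pm$ be uniform on these slabs.

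Divide $E$ into $K'\ge\delta^{-d/\beta}$ cubes of side $1/(4\lceil\delta^{-1/\beta}\rceil)$. For $\zeta\in\{\pm1\}^{K'}$, define $h_\zeta$ on the $l$th cube as $\zeta_l\delta$ times a rescaled fixed smooth bump, supported in the interior and of height one. Set $h_\zeta(u')=-h_\zeta(u)$, and $h_\zeta=0$ on $E_R$. For a small constant $\kappa>0$, all the functions $f_\zeta=\kappa(f_*+h_\zeta)$ belong to $\mathcal F$.

**Types.** With probability $1/2$, the subject is static: $Z$ is a point mass at a uniform point of $E_R$. Otherwise draw $u$ uniformly from $E$, and use a moving subject with $U_2^+$ and $U_2^-$ the point masses at $u$ and $u'$. Take $\alpha=(\gamma,1)$, where $\gamma\in[-1,1]$ solves

$$\frac{4\gamma}{3+\gamma^2}=h_\zeta(u).$$

The solution is unique, is odd in $h_\zeta(u)$, and satisfies $|\gamma|\le|h_\zeta(u)|\le\delta$. By (S1) and (S2),

$$Zf_\zeta=\tfrac\kappa2\{s_1+h_\zeta(u)s_2\}=0.$$

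The outcome of a moving subject is therefore pure $N(0,\sigma^2)$ noise under every $\zeta$.

**Separability.** The density of $\mu$ is bounded by an absolute constant. Static subjects give $\int_{E_R}g^2\le\|g\|_{\mathcal Z}^2$. For a moving subject,

$$4Zg=\{g(u)+g(u')\}+s_2\{g(u)-g(u')\}+\varrho,\qquad\varrho^2\le C\int_{E_R}g^2.$$

Given $u$, the variable $s_2$ has mean zero and variance bounded below. Hence $\mathbb E\{(4Zg-\varrho)^2\mid u\}\ge c\{g(u)^2+g(u')^2\}$. Integrating over $u$ bounds the integral of $g^2$ over the left half by $C\|g\|_{\mathcal Z}^2$. This proves (Sep) with an absolute constant.

**Testing.** Flipping $\zeta_l$ affects only moving subjects whose $u$ lies in the $l$th cube, and for them it flips $\alpha_1$. These subjects have probability $1/(2K')$. Even if $u$ and the subject's kind are revealed, (S3) bounds the divergence for the whole sample by

$$4nv^2/K'\le4v^2/v_n(\delta)^2\le4.$$

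Assouad's lemma [15, Theorem 2.12] states that, with neighbouring divergences bounded by a constant, every estimator of $\zeta$ has worst-case expected Hamming loss at least $cK'$. Estimate each sign by the nearer alternative in $L_2$ on its cube. A wrong sign costs at least $c\delta^2/K'$ in squared error, which proves (a). ∎

### S3.3 Proof of part (b)

Let $U_l^\pm$ be uniform on four separated slabs. Choose smooth $g_1,g_2$, with $g_l=\pm1$ on the support of $U_l^\pm$ and $g_l=0$ on the other two slabs. For $\zeta=\pm1$ and a small constant $\kappa$, put $f_\zeta=\kappa(g_1+\zeta g_2)\in\mathcal F$.

With probability $1/4$ each, a subject has independent readings from $U_1^+$ or from $U_1^-$. Otherwise it is a moving subject with $\alpha=(\zeta\sqrt\delta,\sqrt\delta)$. Every $Z$ has a density.

Moving subjects again have $Zf_\zeta=0$, and the law of the other subjects does not depend on $\zeta$. By (S3), the two samples have divergence at most $4nv^2\le4$. Their laws therefore overlap in mass at least $e^{-4}/2$ [15, Lemma 2.6].

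For any $f$, (S1) and (S2) give

$$\|f-f_\zeta\|_{\mathcal Z_\zeta}^2\ge\tfrac12\{\chi_1(f)-\kappa\}^2+c\delta\{\chi_2(f)-\zeta\chi_1(f)\}^2.$$

The sum over $\zeta=\pm1$ is at least $\{\chi_1(f)-\kappa\}^2+2c\delta\chi_1(f)^2\ge c'\delta$. Integrating over the overlap proves (b). ∎

## S4 Existence of good filters (Lemma 4)

**Step 1: Duality.** Put $v=e^{-S}$ and

$$\mathcal K=\operatorname{conv}\{\pm(1,z,\dots,z^{m-1}):0\le z\le\rho\}+[-v,v]^m.$$

This compact convex set has $0$ in its interior. Its support function is the objective in (2.4). Let $\delta$ be the largest number with $\delta\mathbf 1\in\mathcal K$. A supporting hyperplane at $\delta\mathbf 1$ has a normal $q$ with $\sum_jq_j>0$. Normalizing $q$ shows that $\omega(v)\le\delta$.

Since $\delta\mathbf 1\in\mathcal K$, there is a function $k(t)=\int_{[1,\infty)}e^{-\lambda t}\nu(d\lambda)$, with $\|\nu\|_{TV}\le1$, such that

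$$|k(t_j)-\delta|\le e^{-S},\qquad j\ge2.$$

In particular $\delta\le e^{-S}+|k(T)|$. It remains to bound $k(T)$.

**Step 2: From the grid to an interval.** Fix $\eta\in(0,1/4)$ and put

$$a=\eta T,\qquad T'=(1-2\eta)T,\qquad S'=(1-\eta)S,\qquad p=\lceil\eta S\rceil.$$

Given $t\in[a,T]$, interpolate $k-\delta$ at $p$ consecutive grid points whose hull contains $t$. Since $m/S\to\infty$, the hull eventually has length at most $ae^{-1/\eta}/2$, and so it lies in $[a/2,T]$. On that interval,

$$|k^{(p)}|/p!\le\sup_\lambda\lambda^pe^{-\lambda a/2}/p!\le(2/a)^p.$$

The interpolation remainder is thus at most $e^{-p/\eta}\le e^{-S}$. On the hull, the Lagrange polynomials of $p$ equally spaced nodes are bounded by $\binom{p-1}{l}$, $0\le l<p$. Therefore

$$|k(t)-\delta|\le2^pe^{-S}\le\tfrac12e^{-S'},\qquad a\le t\le T,$$

for large $S$.

**Step 3: Analytic continuation.** The function $D(z)=k(a+z)-k(2a+z)$ is analytic for $\Re z>-a$. It satisfies $|D(z)|\le e^{-\Re z}$ for $\Re z\ge0$, and $|D|\le e^{-S'}$ on $[0,T']$.

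Consider $e^wD(\sqrt{w^2+T'^2})$ on $\Re w>0$. It is analytic, and it is bounded because $\sqrt{w^2+T'^2}-w$ is bounded. Its boundary modulus is at most $e^{-S'}$ on the segment $i[-T',T']$ and at most one elsewhere. From a real point $w>0$, that segment has harmonic measure $(2/\pi)\arctan(T'/w)$. Applying the Poisson inequality to the logarithm of the modulus gives

$$|D(t)|\le\exp\{-\Phi_{S',T'}(t)\},\qquad t>T'.$$

**Step 4: Telescoping.** Let $M=\min_{t\ge T-a}\Phi_{S',T'}(t)$. Since $k(T)=\sum_{l\ge0}D(T-a+la)$,

$$|k(T)|\le\sum_{l\ge0}\min(e^{-M},e^{-la})\le C_{\eta,T_0}(1+M)e^{-M}.$$

We have $M\ge\Psi(S',T')\ge(1-2\eta)\Psi(S,T)$. Also $\Psi(S,T)\le S$ and $\Psi(S,T)\to\infty$. As $\eta$ is arbitrary, the first claim follows.

Now suppose $T\ge(1+\gamma)2S/\pi$. For $t\ge T-a$, put $w=\sqrt{t^2-T'^2}$. Then $w\ge\sqrt\eta\,T\ge\sqrt\eta\,S/2$. Since $\arctan(T'/w)\ge\pi/2-w/T'$,

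$$\Phi_{S',T'}(t)\ge S'+\Big(1-\frac{2S'}{\pi T'}\Big)w\ge(1-\eta+c_\gamma\sqrt\eta)S\ge(1+\eta)S,$$

provided $\eta$ is small in terms of $\gamma$. Hence $|k(T)|\le e^{-S}$ eventually, which proves the second claim. ∎

## S5 Construction of a reversible mimic (Lemma 5)

We build a function that nearly attains the bound in Step 3 above. Its zeros come from discretizing a potential, a standard device in approximation theory [16]. In this section,

$$a=\eta T,\qquad T'=(1+2\eta)T,\qquad S'=(1+2\eta)S,\qquad t_*^2=2S'T'/\pi.$$

Write $\Phi=\Phi_{S',T'}$ and $\Psi_1=\Psi(S',T')=(1+2\eta)\Psi(S,T)$. The hypothesis gives $t_*>T'$ and $\Psi_1\le(1-c_\eta)S'$.

**Step 1: A potential.** Let $G(t,u)=\log|(t+u)/(t-u)|$. For $t>0$,

$$\frac1\pi\int_0^{T'}\frac{G(t,u)\,u\,du}{\sqrt{T'^2-u^2}}=t-\sqrt{(t^2-T'^2)_+},$$

$$\frac1\pi\int_0^{T'}\frac{G(t,u)\,T'\,du}{u\sqrt{T'^2-u^2}}=\arcsin\{\min(1,T'/t)\}.$$

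In each identity, both sides are continuous and vanish at infinity. Their derivatives agree for $t\ne T'$, because $\partial_tG=-2u/(t^2-u^2)$ and

$$\frac2\pi\,\mathrm{p.v.}\!\int_0^{T'}\frac{du}{(t^2-u^2)\sqrt{T'^2-u^2}}=\frac{1\{t>T'\}}{t\sqrt{t^2-T'^2}}.$$

It follows that the positive measure

$$\Lambda(du)=\frac{t_*^2-u^2}{\pi u\sqrt{T'^2-u^2}}\,du,\qquad0<u<T',$$

satisfies

$$t+\int G(t,u)\,\Lambda(du)=\Phi(t). \tag{S4}$$

**Step 2: Discretization.** The measure $\Lambda$ has infinite mass near zero. Choose $T'=u_0>u_1>\cdots$ so that each $I_j=[u_j,u_{j-1}]$ has mass one. Since $\sum_{j\ge1}u_j\le\int u\,\Lambda(du)<\infty$, the Blaschke product

$$B(z)=\prod_{j\ge1}\frac{z-u_j}{z+u_j}$$

is analytic and bounded by one on $\Re z>0$. Put $F(z)=e^{-z}B(z)/(1+z)$.

The function $G(t,\cdot)$ increases on $(0,t)$ and decreases on $(t,\infty)$. For $t\ge T'$, all factors of $B(t)$ are positive and $G(t,u_j)\le\int_{I_j}G\,d\Lambda$. By (S4),

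$$F(t)\ge\frac{e^{-\Phi(t)}}{1+t},\qquad t\ge T'. \tag{S5}$$

Next take $t\in[a,T']$, say $t\in I_l$. The integral of $G(t,\cdot)$ over $I_j$ is at most $G(t,u_j)$ if $j<l$, and at most $G(t,u_{j-1})$ if $j>l$. Therefore

$$-\log|B(t)|=\sum_{j\ge1}G(t,u_j)\ge\int G\,d\Lambda-\int_{I_l}G\,d\Lambda.$$

On $[a/2,T')$, the density of $\Lambda$ is at most $C_\eta S/\sqrt{T'(T'-u)}$. So the part of $I_l$ within distance $T'e^{-x}$ of $t$ has mass at most $\min(1,C_\eta Se^{-x/2})$. Using $G(t,u)\le\log(2T'/|t-u|)$ and integrating over $x\ge0$, we get $\int_{I_l}G\,d\Lambda\le C_\eta+2\log S$. By (S4),

$$|F(t)|\le v_1:=C_\eta S^2e^{-S'},\qquad a\le t\le T'. \tag{S6}$$

**Step 3: The mimic.** The function $B(z)/(1+z)$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem,

$$F(z)=\int_1^\infty e^{-\lambda z}g(\lambda)\,d\lambda,\qquad\int_1^\infty g^2\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}=\frac12,$$

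with $g$ real. Define

$$D(t)=\int_a^{2a}F(t+u)\,du,\qquad k(t)=\int_t^\infty D(s)\,ds-D(0)e^{-t}.$$

Then $k$ is a mixture of the functions $e^{-\lambda t}$, $\lambda\ge1$. The mixing measure has density $\lambda^{-2}(e^{-a\lambda}-e^{-2a\lambda})g(\lambda)$ and an atom $-D(0)$ at one. By Cauchy–Schwarz and (S6), its total variation is at most $1/\sqrt6+av_1$. This is at most one for large $S$.

Since $k'(0)=0$, the even function $\Delta(t)=k(|t|)-k(0)$ is $C^2$. On $[0,T]$, (S6) gives $|D|\le av_1$ and $|D'|\le2v_1$. As $T\le S$,

$$(1+T)\max_{l\le2}\|\Delta^{(l)}\|_\infty\le C_\eta S^5e^{-S'}\le e^{-S}$$

for large $S$.

It remains to bound $k(0)$ from below. We have

$$k(0)=\int_a^\infty\min(t-a,a)F(t)\,dt-D(0)\ge a\Big\{\int_{T'}^\infty F(t)\,dt-(T'+1)v_1\Big\}.$$

By (4.2), $\Phi'\le1$ on $[t_*,\infty)$. Also $\Phi(t_*)=\Psi_1$, and $\Psi_1\ge t_*$ because $\arcsin x\ge x$. Integrating (S5) over $[t_*,t_*+1]$ gives

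$$k(0)\ge a\Big\{\frac{e^{-\Psi_1-1}}{2+\Psi_1}-C_\eta S^3e^{-S'}\Big\}.$$

The second term is negligible, since $\Psi_1\le(1-c_\eta)S'$. Moreover $a\ge\eta T_0$ and $\Psi(S,T)\ge\Psi(S,T_0)\to\infty$. Thus $k(0)\ge\delta=\exp\{-(1+3\eta)\Psi(S,T)\}$ for large $S$. Multiplying $k$ by $\delta/k(0)\le1$ gives the required mimic. ∎
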